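# Nonlinear ISA with Overcomplete Encoders: A Sharp Generic Threshold on the Number of Auxiliary Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard separation theorems for contrastive nonlinear Independent Component and Subspace Analysis (ICA, ISA) assume an invertible encoder whose dimension equals that of the sources. We remove both assumptions for smooth critics that are additive over the blocks of the encoder. Let $W$ be the total width of the encoder, and let each block be narrower than the latent dimension $D$. For generic smooth source densities, every Bayes-optimal critic locally isolates each source in a single block if and only if the auxiliary variable takes at least $W+2$ values. From this threshold on, exact optimality is not needed: under bounds on derivatives, the mean separation error on a compact set is at most a constant times a power of the excess loss. If the joint law of the blocks is absolutely continuous with respect to the product of their marginals, the generic threshold is exactly $D+2$ for every $W\ge D$, and separation is global. Genericity cannot be dropped, since a single extra feature already defeats Gaussian sources.

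## 1. Introduction

A speech signal can be modeled as a nonlinear mixture of multivariate, non-stationary sources, such as the speaker's voice and the phonetic content. Setlur, Póczos and Black [1] proposed to recover these sources by cutting the hidden state of a network into blocks and training an additive critic to recognize the time segment of each frame. Their network has four blocks of dimension 128, and nothing makes it invertible. The number of sources in speech and their dimensions are unknown. One would therefore like to know what the blocks learn when their sizes are chosen freely, and how many segments are then required.

Nonlinear ICA is unidentifiable without further structure [2], and auxiliary variables supply such structure [3, 4, 5]. The theorem of Hyvärinen, Sasaki and Turner [4] and its extension to subspaces [1] use $2D+1$ auxiliary values and an invertible encoder of the true dimension $D$. It was conjectured in [4] that invertibility is unnecessary in practice. Khemakhem et al. [6] identify overcomplete features of an energy-based model up to a linear map, but their identification up to permutation requires no more features than inputs. Sorrenson et al. [7] allow an unknown number of informative sources while keeping an invertible network. The related theory of additive decoders [8] compares models of equal latent dimension. Overcomplete encoders also complicate the empirical evaluation of identifiability [9].

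We show that, for generic smooth sources and smooth additive critics, the required number of auxiliary values is set by the width $W$ of the encoder.

- With at least $W+2$ values, every optimal critic locally isolates each source in one block. Nearly optimal critics with bounded derivatives nearly do so, at a polynomial rate (Theorem 1).
- With fewer values, and blocks narrower than $D$, some optimal critic isolates no source (Theorem 2).
- A weak form of joint independence between the blocks lowers the threshold to $D+2$ for every $W\ge D$ and makes separation global. If all blocks and sources have the same dimension, invertibility follows and the spare blocks are constant (Theorem 3).

The underlying question is when a sum of functions of few variables can be rewritten using other inner functions. It belongs to the circle of Hilbert's thirteenth problem [10, 11, 12] and to web geometry [13]. Its smallest case leads to Lie's double translation surfaces, and webs also arise in recent work on shallow Kolmogorov–Arnold networks [14]. We borrow two classical ideas: smooth superpositions satisfy algebraic differential equations [11], and unknown functions can be eliminated one at a time by Abel's method [13]. Here the inner functions are unknown functions of all the variables. We remove them by linearizing the equation and projecting out their variations, which costs one auxiliary value per feature. To our knowledge, the resulting thresholds and stability bound are new.

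We first state and prove the theorems, and then discuss their use and give examples.

## 2. Theory

Smooth means $C^\infty$. We write $C,c$ for positive constants that may change between occurrences.

**Model.** There are $n\ge2$ sources $s_i\in\mathcal S_i$, where $\mathcal S_i\subset\mathbb R^{d_i}$ is open and connected. Put $\mathcal S=\prod_i\mathcal S_i$ and $D=\sum_i d_i$. The auxiliary variable takes $E=m+1\ge2$ values $u\in\{0,\dots,m\}$ with probabilities $\pi_u>0$. We observe $(x,u)$, where

$$x=f(s),\qquad p(s\mid u)=\prod_{i=1}^n p_i(s_i\mid u). \tag{1}$$

The mixing $f$ is any diffeomorphism onto its image, and the densities are smooth and positive. The effect of $u$ on source $i$ is recorded by

$$T_i(s_i)=\big(\log p_i(s_i\mid u)-\log p_i(s_i\mid 0)\big)_{u=1}^m\in\mathbb R^m .$$

**Critic.** The encoder has $N$ smooth blocks $h_j$ with values in $\mathbb R^{w_j}$, and its width is $W=\sum_jw_j$. The numbers $N$ and $w_j\ge1$ are arbitrary, and no rank condition is imposed. With smooth heads $\psi_j$, the critic is

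$$r(x,u)=\sum_{j=1}^N\psi_j(h_j(x),u). \tag{2}$$

We allow either the binary Noise Contrastive Estimation (NCE) loss or its multiclass form:

$$\mathbb E_{p(x,u)}\log(1+\exp(-r))+\mathbb E_{p(x)p(u)}\log(1+\exp r),$$

$$\mathbb E_{p(x,u)}\Big[-r(x,u)+\log\sum_v\pi_v\exp r(x,v)\Big].$$

Among all functions, both are minimized by $r^*=\log p(x\mid u)-\log p(x)$. The *excess loss* of $r$ is its loss minus that of $r^*$.

From now on we write $h_j$ for $h_j\circ f$ and differentiate with respect to $s$. Put $\Psi_j=(\psi_j(\cdot,u)-\psi_j(\cdot,0))_{u=1}^m$, and define the residual

$$e=\sum_{i=1}^nT_i-\sum_{j=1}^N\Psi_j\circ h_j. \tag{3}$$

A critic is *optimal* if $e\equiv0$. This is equivalent to zero multiclass excess loss, and it is implied by zero binary excess loss. Optimal critics exist whenever the sources can be packed into the blocks.

**Definition of Identifiability.** Let $V_i$ be the span of the differentials of the coordinates of $s_i$. Let $H_j(s)$ be the row space of the Jacobian $\mathrm Dh_j(s)$. The *separation error* of source $i$ is

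$$\Delta_i(s)=\min_j\ \max_{\xi\in V_i,\ |\xi|=1}\operatorname{dist}\big(\xi,H_j(s)\big)\in[0,1].$$

It is the sine of the angle between the source and the block that comes closest to containing it. The encoder *isolates* source $i$ if every point of a dense open subset of $\mathcal S$ has a neighborhood on which $s_i$ is a smooth function of a single block. We use a local notion because a spare block can take over a source on part of the domain. Corollary 1 and Theorem 3 give global conclusions.

**Generic Sources.** Lemma 1 below provides an integer $k\ge1$ and nonzero polynomials $P_1,\dots,P_n$, which depend only on $E$ and the source dimensions. The polynomial $P_i$ is evaluated on the derivatives of $T_i$ of orders $1$ to $k$, giving a function $P_i[T_i]$.

Source $i$ is *rich* if on each compact subset of $\mathcal S_i$ the function $|P_i[T_i]|^{-b}$ is integrable for some $b>0$. A nonzero real-analytic function has this integrability property. So for analytic densities, richness says only that $T_i$ is not a solution of one fixed differential equation.

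To define generic, start from any model (1) and replace its densities by

$$p_i^\theta(s_i\mid u)\ \propto\ p_i(s_i\mid u)\exp\big(\chi(s_i)\,\theta_{iu}(s_i)\big),\qquad \chi(s_i)=\exp(-|s_i|^2), \tag{4}$$

where the $\theta_{iu}$ are polynomials of degree at most $k$. A property holds *generically* if, for every starting model, it holds for Lebesgue-almost every coefficient vector $\theta$.

**Theorem 1.** *There is an integer $K$, depending only on $E$ and the source dimensions, with the following property. Let $Q\subset\mathcal S$ be a compact cube, and assume:*

1. ***Width Assumption:*** *$E\ge W+2$.*
2. ***Richness Assumption:*** *source $i$ is rich.*
3. ***Regularity Assumption:*** *the derivatives of orders $0$ to $K$ of each $h_j$ on $Q$, and of each $\psi_j(\cdot,u)$ on $h_j(Q)$, are bounded by $B$.*

*If the excess loss, for either loss, is at most $\varepsilon$, then*

$$\int_Q\Delta_i(s)\,ds\le C\varepsilon^{c}, \tag{5}$$

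*where $C,c>0$ depend only on the model, $Q$ and $B$. Under assumptions 1 and 2 alone, every optimal critic isolates source $i$.*

The other sources need not be rich. The proof rests on a polynomial identity that holds for all critics, optimal or not. Write $s=(t,z)$, where $t\in\mathbb R^d$ is the source of interest. For a vector field $X=\sum_aX^a\partial_a$ we have $Xt=(X^1,\dots,X^d)$. A block fails to determine $t$ when some vector field moves $t$ while leaving that block fixed. The identity limits how nearly this can happen for all blocks at once.

**Lemma 1.** *Fix $d,D,m,w_1,\dots,w_N$ with $W<m$. There are integers $A,K_0$ and a nonzero polynomial $P$, in finitely many derivatives of $T$ of positive order, such that the following holds. For all smooth $\mathbb R^m$-valued maps $T(t)$ and $Z(z)$, all smooth $h_j,\Psi_j$, and all smooth vector fields $X_1,\dots,X_N$, put*

$$e=T+Z-\sum_j\Psi_j\circ h_j,\qquad\kappa=\prod_j|X_jt|^2 .$$

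*Then*

$$P[T]\,\kappa^A=\sum_{|\alpha|\le K_0}\Big(G_\alpha^\top\partial^\alpha e+\sum_jG_{j\alpha}^\top\,\partial^\alpha(X_jh_j)\Big). \tag{6}$$

*The entries of $G_\alpha$ and $G_{j\alpha}$ are fixed polynomials in the derivatives of order at most $K_0$ of $T,Z,h_j,X_j$ and $\Psi_j$, the last evaluated at $h_j$.*

*Proof. Step 1: algebraic formulation.* Let $\mathcal R$ be the polynomial ring over $\mathbb Q$ with one indeterminate for each component of each partial derivative of $T,Z,h_j,X_j$ and $\Psi_j$. We denote by $T_\alpha$, $Z_\alpha$ and $\Psi_{j,\beta}$ the vectors of indeterminates standing for $\partial^\alpha T$, $\partial^\alpha Z$ and $(\partial^\beta\Psi_j)\circ h_j$.

The rules of calculus define commuting derivations $\partial_1,\dots,\partial_D$ of $\mathcal R$. In particular, $\partial_aT_\alpha=0$ for $a>d$, $\partial_aZ_\alpha=0$ for $a\le d$, and

$$\partial_a\Psi_{j,\beta}=\sum_b(\partial_ah_j^b)\,\Psi_{j,\beta+1_b}, \tag{7}$$

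where $1_b$ is the $b$-th unit multi-index.

Let $\mathcal I$ be the ideal generated by the components of all $\partial^\alpha e$ and $\partial^\alpha(X_jh_j)$. Let $\mathcal M$ be the multiplicative set of all products $P\kappa^A$, where $A\ge0$ and $P$ is a nonzero polynomial in the $T_\alpha$.

It suffices to show that $\mathcal I$ meets $\mathcal M$. This gives (6), except that $P$ may involve the undifferentiated vector $T_0$. To remove it, substitute $T_0\mapsto q$ and $Z_0\mapsto Z_0+T_0-q$, with $q\in\mathbb Q^m$ chosen so that $P$ stays nonzero. The substitution fixes $\kappa$ and every generator of $\mathcal I$.

Suppose then that $\mathcal I\cap\mathcal M=\emptyset$, and choose a prime ideal $\mathfrak q\supset\mathcal I$ disjoint from $\mathcal M$. Let $\mathfrak p$ be the kernel of the Taylor homomorphism

$$\mathcal R\to(\mathcal R/\mathfrak q)[[y_1,\dots,y_D]],\qquad g\mapsto\sum_\alpha(\partial^\alpha g\bmod\mathfrak q)\,\frac{y^\alpha}{\alpha!}.$$

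The target is an integral domain, so $\mathfrak p$ is prime. It is stable under every $\partial_a$, and $\mathcal I\subset\mathfrak p\subset\mathfrak q$. The derivations therefore extend to the fraction field $F$ of $\mathcal R/\mathfrak p$. In $F$ we have

$$e=0,\qquad X_jh_j=0,\qquad X_jt\ne0,$$

and the components of the $T_\alpha$ are algebraically independent over $\mathbb Q$.

*Step 2: linearization.* Let $\Omega$ be the $F$-vector space of Kähler differentials of $F$ over $\mathbb Q$, with universal derivation $\delta:F\to\Omega$. We use two standard facts.

- Each derivation $\partial_a$ acts on $\Omega$ by $\partial_a(g\,\delta g')=(\partial_ag)\,\delta g'+g\,\delta(\partial_ag')$ [15].
- In characteristic zero, algebraically independent elements have linearly independent differentials [16, Theorem 16.14].

We let $X_j$ act on $\Omega$ as $\sum_aX_j^a\partial_a$. Define

$$\omega_{j,\beta}=\delta\Psi_{j,\beta}-\sum_b\Psi_{j,\beta+1_b}\,\delta h_j^b\in\Omega^m .$$

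This is the variation of a head with its argument held fixed. When we differentiate it using (7), the terms containing $\delta(\partial_ah_j^b)$ cancel, and

$$\partial_a\omega_{j,\beta}=\sum_b(\partial_ah_j^b)\,\omega_{j,\beta+1_b}.$$

Let $\Omega_j$ be the $F$-span of the components of all $\omega_{j,\beta}$. It is stable under every $\partial_a$. Since $X_jh_j=0$, its generators are killed by $X_j$. The span $\Omega_0$ of the components of the $\delta Z_\alpha$ has the same two properties, with $X_0=\partial_1$.

Finally, let $\Omega_T$ be the span of the components of the $\delta T_\alpha$. These components form a basis of $\Omega_T$, and $\Omega_T$ is also stable under every $\partial_a$.

There are only $W<m$ vectors $\Psi_{j,1_b}\in F^m$. Hence some nonzero $\nu\in F^m$ satisfies $\nu^\top\Psi_{j,1_b}=0$ for all $j$ and $b$. This is the only use of the width assumption. Pairing $\delta e=0$ with $\nu$ removes the variations of the encoder and leaves

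$$\nu^\top\delta T_0=-\nu^\top\delta Z_0+\sum_{j=1}^N\nu^\top\omega_{j,0}.$$

Thus $\Omega_0+\dots+\Omega_N$ contains a nonzero element of $\Omega_T$.

*Step 3: elimination.* Fix $j\in\{0,\dots,N\}$. Any $\omega\in\Omega_j$ is a combination of finitely many elements killed by $X_j$. All iterates $X_j^p\omega$ lie in the span of these elements, so the iterates are linearly dependent over $F$.

For a nonzero $\tau\in\Omega_T$, in contrast, the iterates $X_j^p\tau$ are linearly independent. To see this, identify $\Omega_T$ with $F[\zeta_1,\dots,\zeta_d]^m$ by sending the $u$-th component of $\delta T_\alpha$ to $\zeta^\alpha$ in position $u$. Applying $X_j$ multiplies the part of highest degree by the nonzero linear form $\sum_{a\le d}X_j^a\zeta_a$. So it raises the degree by exactly one.

Now suppose that $0\ne\tau\in\Omega_T$ and $\tau=\omega_0+\dots+\omega_j$ with $\omega_l\in\Omega_l$. Choose $L=\sum_pg_pX_j^p$, with coefficients $g_p\in F$ not all zero, such that $L\omega_j=0$. Then $L\tau$ is a nonzero element of $\Omega_T$ lying in $\Omega_0+\dots+\Omega_{j-1}$. Starting from Step 2 and descending through $j=N,\dots,0$, we obtain a nonzero element of the zero space. This contradiction proves the lemma. ∎

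For a given $E$, only finitely many lists $(w_1,\dots,w_N)$ satisfy $W\le E-2$. We define $P_i$ as the product of their polynomials for $d=d_i$, and take $k\ge1$ to bound the orders of the derivatives in $P_1,\dots,P_n$. After multiplying (6) by suitable factors, we may use $P_i$ and common values of $A$ and $K_0$ for all these lists. Put $K=K_0+2$ and $\gamma=3^{-K_0}$.

To apply (6), we need to pass from small values to small derivatives.

**Lemma 2.** *Let $g$ be smooth on $Q$, with derivatives of order at most $K_0+1$ bounded by $B'$, and let $0<\lambda<1$. Outside a set of measure at most $C\lambda^\gamma$, the inequality $|g(s)|\le\lambda$ implies $|\partial^\alpha g(s)|\le\lambda^\gamma$ for all $|\alpha|\le K_0$. The constant depends only on $Q,B',K_0$.*

*Proof.* Consider the set $\{|g|\le\lambda,\ |\partial_ag|>\lambda^{1/3}\}$ on a line parallel to the $a$-th axis. Cut the line into at most $C\lambda^{-1/3}$ intervals of length at most $\lambda^{1/3}/(2B')$. On an interval that meets the set, $|\partial_ag|\ge\lambda^{1/3}/2$ throughout. The set therefore occupies length at most $4\lambda^{2/3}$ in that interval. By Fubini's theorem, its measure in $Q$ is at most $C\lambda^{1/3}$.

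Apply this to each $\partial^\alpha g$ with $|\alpha|<K_0$, using $\lambda^{3^{-|\alpha|}}$ in place of $\lambda$, and take the union of the resulting sets. ∎

*Proof of Theorem 1.* Both losses are minimized pointwise by $r^*$. On $Q$, the densities are bounded below and $r,r^*$ are bounded. On bounded sets, the binary loss is strongly convex in $r$, and the multiclass loss is strongly convex in the differences $r(x,u)-r(x,0)$. Hence

$$\int_Q|e|^2\le C\varepsilon. \tag{8}$$

The loss enters the rest of the proof only through (8).

Since $\Delta_i\le1$, we may assume that $\varepsilon$ is small and positive. Put $\Lambda=(4NA+2)/\gamma$. Define scales $\lambda_l=\lambda^{\Lambda^l}$ for $0\le l\le W+1$, with $\lambda$ chosen so that $\lambda_{W+1}=\varepsilon^{1/3}$.

Discard from $Q$ the points where $|e|>\lambda_{W+1}$. Also discard the exceptional sets of Lemma 2, at each of the scales $\lambda_1,\dots,\lambda_{W+1}$, for each component of $e$ and each minor of each $\mathrm Dh_j$. By (8) and Lemma 2, the discarded set has measure at most $C\lambda$. We claim that no remaining point $s$ satisfies both

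$$\Delta_i(s)\ge\lambda\qquad\text{and}\qquad|P_i[T_i](s_i)|\ge\lambda. \tag{9}$$

Suppose that $s$ does. For $1\le\rho\le w_j$, let $\mu_{j,\rho}$ be the largest absolute value of a $\rho\times\rho$ minor of $\mathrm Dh_j(s)$, or zero if there is no such minor. Set $\mu_{j,0}=1$ and $\mu_{j,w_j+1}=0$.

One of the $W+1$ intervals $(\lambda_{l+1},\lambda_l]$ contains none of the $W$ numbers $\mu_{j,\rho}$ with $1\le\rho\le w_j$. Fix such an $l$. Let $\rho_j$ be the largest $\rho$ with $\mu_{j,\rho}>\lambda_l$. Then $\mu_{j,\rho_j+1}\le\lambda_{l+1}$.

For each $j$, choose a set $I$ of $\rho_j$ rows attaining $\mu_{j,\rho_j}$. By (9), some unit $\xi\in V_i$ is at distance at least $\lambda$ from $H_j(s)$. The exterior product of $\xi$ with the chosen rows thus has norm at least $\lambda\lambda_l$. One of its coordinates, indexed by a set $J$ of $\rho_j+1$ columns, has absolute value at least $c\lambda\lambda_l$. Define a vector field on $Q$ by

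$$X_j\varphi=\det\frac{\partial(h_j^I,\varphi)}{\partial s_J}.$$

Its derivatives of order at most $K_0$ are bounded by a constant. With $t=s_i$, we have $|X_jt|\ge c\lambda\lambda_l\ge c\lambda_l^2$ at $s$. Each component of $X_jh_j$ is identically zero or, up to sign, a minor of $\mathrm Dh_j$ of size $\rho_j+1$.

Since $s$ was not discarded, all components of $\partial^\alpha(X_jh_j)$ and $\partial^\alpha e$ with $|\alpha|\le K_0$ are at most $\lambda_{l+1}^\gamma$ in absolute value at $s$. Evaluating (6) at $s$, with $T=T_i$ and $Z=\sum_{i'\ne i}T_{i'}$, gives

$$c\,\lambda_l^{4NA+1}\le C\lambda_{l+1}^\gamma=C\lambda_l^{4NA+2}.$$

As $\lambda_l\le\lambda$, this is impossible for small $\varepsilon$. The claim follows.

By richness and Markov's inequality, the subset of $Q$ where $|P_i[T_i]|<\lambda$ has measure at most $C\lambda^b$. Therefore

$$\int_Q\Delta_i\le C(\lambda+\lambda^b),\qquad \lambda=\varepsilon^{1/(3\Lambda^{W+1})},$$

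which proves (5).

For an optimal critic, every cube admits some bound $B$, and (8) holds for every $\varepsilon>0$. So $\Delta_i=0$ almost everywhere. Consider the dense open set where all $\mathrm Dh_j$ have locally constant rank. There $\Delta_i$ is continuous, so it vanishes identically. The finitely many relatively closed sets $\{V_i\subset H_j\}$ cover this set, and hence the union of their interiors is dense. On the $j$-th interior, the constant rank theorem expresses $s_i$ locally as a smooth function of $h_j$. ∎

**Corollary 1.** *Suppose that all sources are rich, all sources and blocks have dimension $d$, and $E\ge Nd+2$. Let the critic be optimal, with an encoder that is real-analytic as a function of $s$. Then there are distinct blocks $j(1),\dots,j(n)$ such that $h_{j(i)}=g_i(s_i)$ on all of $\mathcal S$. Each $g_i$ is a local diffeomorphism outside a null set.*

*Proof.* For some $j$ we have $V_i\subset H_j$ on an open set, and the dimensions force equality. The derivatives of $h_j$ with respect to the other sources vanish there, and hence everywhere. So $h_j=g_i(s_i)$, and the analytic function $\det\mathrm Dg_i$ is not identically zero. Such a block cannot serve a second source. ∎

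**Sharpness.** The next theorem shows that richness is generic and that the width assumption cannot be weakened.

**Theorem 2.** *(a) Generically, all sources are rich.*

*(b) Let $E\le W+1$ and $w_j<D$ for all $j$. Generically, some critic has zero excess loss for both losses and satisfies $\Delta_i>0$ almost everywhere for every $i$.*

*Consequently, for generic sources and blocks narrower than $D$, all optimal critics isolate all sources if and only if $E\ge W+2$.*

*Proof.* (a) At a fixed $s_i$, the derivatives of $T_i$ of orders $1$ to $k$ form a surjective affine function of $\theta$. This function depends continuously on $s_i$. Let $\theta$ be uniform on a ball and let $s_i$ range over a compact set. The vector of derivatives then has uniformly bounded density and support.

Since $P_i$ is a nonzero polynomial, $|P_i|^{-b}$ is locally integrable for some $b>0$. Hence $\mathbb E_\theta|P_i[T_i](s_i)|^{-b}$ is bounded on the compact set. Apply Fubini's theorem, and exhaust by countably many balls and compact sets.

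(b) Use the classical continuation-ratio logits [17] of the posterior,

$$y_l(x)=\log\frac{p(l\mid x)}{\sum_{v<l}p(v\mid x)},\qquad l=1,\dots,m,$$

and put $y_0=0$. A telescoping sum gives

$$r^*(x,u)=y_u-\sum_{l=\max(u,1)}^m\log(1+\exp y_l)-\log\pi_u .$$

This is a sum of functions of single features $y_l$. As $m\le W$, we can distribute $y_1,\dots,y_m$ among the blocks and set the remaining coordinates to zero. We obtain a critic (2) equal to $r^*$.

We show that, generically, all minors of $\mathrm Dy$ are nonzero almost everywhere. With $R=\sum_iT_i$,

$$dy_l=dR_l-\sum_{1\le v<l}a_{lv}\,dR_v,\qquad 0\le a_{lv}\le1.$$

Fix $s$. Each minor is real-analytic in $\theta$, because the perturbing functions in (4) are bounded and so the normalizers are analytic. Take an $m\times D$ matrix $M$ with no zero minor. For each $\sigma>0$, choose $\theta$ so that $dR_l(s)=\sigma^lM_l$, where $M_l$ is row $l$. Then $\sigma^{-l}dy_l\to M_l$ as $\sigma\to\infty$. Thus no minor vanishes identically in $\theta$, and Fubini's theorem gives the assertion.

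Where all minors are nonzero, a nontrivial combination of $\rho<D$ rows of $\mathrm Dy$ has at most $\rho-1\le D-2$ zero entries. The differential of a latent coordinate has $D-1$ zero entries, so it lies in no $H_j$. Hence $\Delta_i>0$ for every $i$. ∎

**Independence of the Blocks.** An independence penalty was added to the contrastive loss in [1] as an aid with finite samples. A joint independence constraint also has an effect at the population level: it makes the threshold independent of the width.

Call an encoder *non-redundant* if the law of $(h_1,\dots,h_N)$ is absolutely continuous with respect to the product of the laws of the blocks. This holds whenever the total correlation, which is the Kullback–Leibler divergence between these two measures, is finite. It also holds if the blocks are mutually independent given $u$, since each conditional marginal is dominated by the unconditional one.

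**Theorem 3.** *Let $E\ge D+2$. Generically, the following holds for every optimal critic whose encoder is non-redundant, of any width, or has $W\le D$.*

*(a) The sources are partitioned into possibly empty sets $I_1,\dots,I_N$ such that $h_j=g_j(s_{I_j})$ on all of $\mathcal S$. Each $g_j$ is an immersion on a dense open set.*

*(b) If all sources and blocks have dimension $d$, then $n$ blocks are diffeomorphic images of the $n$ sources, and the other blocks are constant.*

*Conversely, let $E\le D+1$, $W\ge D$ and $w_j<D$ for all $j$. Generically, some optimal critic with a non-redundant encoder isolates no source.*

*Proof.* We first list the generic properties that we use. All sources are rich by Theorem 2. Under (4), the maps

$$(\theta,s_i)\mapsto\mathrm DT_i(s_i),\qquad(\theta,s_i,s_i')\mapsto T_i(s_i)-T_i(s_i')\quad(s_i\ne s_i')$$

are submersions. By parametric transversality [18], for almost every fixed $\theta$ they miss any given submanifold whose codimension exceeds the number of remaining variables. Since $md_i>d_i$, the matrix $\mathrm DT_i$ is nowhere zero. In case (b) we have $m\ge2d+1$, and the strata of rank-deficient matrices have codimension at least $m-d+1>d$. In that case each $T_i$ is an injective immersion.

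Take a small open set $U$ on which each $h_j$ has constant rank $\rho_j$ and is a submersion onto an embedded $\rho_j$-dimensional manifold $M_j$. Such sets have dense union. We claim that

$$\sum_j\rho_j\le D. \tag{10}$$

This is clear if $W\le D$, so assume non-redundancy. Restrict the law of $h_j$ to $M_j$. Let $O_j\subset M_j$ be a Borel set of zero $\rho_j$-dimensional volume that carries its singular part. The preimage of $O_j$ in $U$ is null, because $h_j$ is a submersion. Thus

$$h(U)\cap\prod_j(M_j\setminus O_j)$$

has positive probability. If (10) failed, $h(U)$ would have zero volume in $\prod_jM_j$. The displayed set would then be null for the product of the marginals, contradicting non-redundancy.

Use coordinates on the $M_j$, and absorb the constant blocks into another head. This gives a critic on $U$ with zero residual, the same spaces $H_j$, and width at most $D\le E-2$. The proof of Theorem 1, starting from (8), applies on every cube in $U$. So at a dense set of points, each $V_i$ lies in some $H_j$.

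The $V_i$ together span a space of dimension $D$. At each of these points, (10) therefore forces

$$H_j=\bigoplus_{i\in I_j}V_i$$

for some partition, which so far may depend on the point. Differentiating $e=0$ there shows that $\mathrm D_{s_i}(\Psi_j\circ h_j)$ equals $\mathrm DT_i$ if $i\in I_j$, and equals zero otherwise.

By continuity, the closed sets $\{\mathrm D_{s_i}(\Psi_j\circ h_j)=\mathrm DT_i\}$ and $\{\mathrm D_{s_i}(\Psi_j\circ h_j)=0\}$ cover $\mathcal S$. They are disjoint because $\mathrm DT_i$ never vanishes. Since $\mathcal S$ is connected, one of them is empty, and so the partition does not depend on the point.

For $i\notin I_j$, the derivative $\mathrm D_{s_i}h_j$ vanishes on a dense set and hence everywhere. This proves (a), and it also gives

$$\Psi_j\circ g_j=\sum_{i\in I_j}T_i+\text{const}.$$

In case (b), each $I_j$ has at most one element. If $I_j=\{i\}$, the last identity shows that $g_j$ is an injective immersion, because $T_i$ is one. It is therefore a diffeomorphism onto an open subset of $\mathbb R^d$.

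For the converse, take the critic of Theorem 2(b). Since $m\le D$, the Jacobian $\mathrm Dy$ has rank $m$ almost everywhere, so $y$ has a Lebesgue density. A law with a density is absolutely continuous with respect to the product of its block marginals. Adding constant coordinates preserves this property. ∎

## 3. Proposed Methodology

The theorems suggest three choices for contrastive subspace learning when the sources are unknown.

**Width and Auxiliary Variables.** Without an independence constraint, one should keep $W\le E-2$. Both numbers are known before training. For the four blocks of dimension 128 in [1], the generic threshold is 514 auxiliary values, whereas the theorem in [1] uses 1025. When $u$ is the position of a 30-frame segment, 514 values still require utterances of more than 15,000 frames. With fewer values and $D>128$, Theorem 2 shows that the contrastive loss alone cannot force separation in generic models (1). This does not address the recurrence or the predictive loss of the system in [1].

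**Loss.** The multiclass loss is preferable because it ignores terms that depend only on $x$. Under the binary loss, the critic must also represent $\log p(x\mid0)-\log p(x)$, which need not be additive in the sources. One spare coordinate can carry this term, but it may make the encoder redundant. Theorem 3 is therefore intended for the multiclass loss.

**Independence Penalty.** A wider encoder can be used if the total correlation of its blocks is kept finite and $E\ge D+2$. The penalty does not have to vanish. This matters because conditionally independent sources are usually marginally dependent.

The constraint has to be joint. If $w_j+w_{j'}\le D$ for all $j\ne j'$, then the nonconstant coordinates of any two blocks in Theorem 2(b) have a joint density. Pairwise non-redundancy therefore leaves the threshold at $W+2$. We make no claim about the pairwise Hilbert–Schmidt Independence Criterion (HSIC) penalty used in [1].

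## 4. Examples and Results

The following examples show which sources are covered and why the assumptions are needed.

**Gaussian Mixtures.** Let a $d$-dimensional source have densities

$$p(t\mid u)=\sum_{l=1}^La_{ul}\,\mathcal N(t;\mu_{ul},I),\qquad a_{ul}>0.$$

Suppose that the means are jointly linearly independent over $\mathbb Q$. Suppose also that, for each $u$, no nonzero polynomial of degree at most $k$ vanishes at all the $\mu_{ul}$. Both conditions hold for almost all means once $L\ge\binom{k+d}{d}$. Then the source is rich.

To see this, write $p(t\mid u)=\exp(-|t|^2/2)\sum_lz_{ul}(t)$, where $z_{ul}$ is a positive multiple of $\exp(\mu_{ul}^\top t)$. The $z_{ul}$ are algebraically independent over $\mathbb R$, and the derivatives of $T$ are rational functions of them. If $P[T]$ vanished identically, it would therefore vanish as a rational function of free variables $z_{ul}$.

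Fix positive values for the $z_{0l}$. For $u\ge1$, the moments $\sum_lz_{ul}\mu_{ul}^\alpha$ with $|\alpha|\le k$ can be prescribed freely by choosing real $z_{ul}$. So can the logarithmic derivatives of orders $1$ to $k$. This would force $P=0$. Hence $P[T]$ is a nonzero analytic function, as required.

**Polynomial Energies.** Take two scalar sources whose $T_i$ are polynomials of degree at most $q$. Use the features

$$h_j=s_1+js_2,\qquad j=1,\dots,q+1.$$

By the Vandermonde determinant, the $p$-th powers of these features span all homogeneous polynomials of degree $p$, for each $p\le q$. The encoder thus supports an optimal critic for every $E$, and it isolates neither source.

For $q=2$, this includes Gaussian sources with modulated means and variances. With five affinely independent vectors of natural parameters, these sources satisfy the variability assumption of [4]. That assumption therefore does not survive even one extra feature, and richness cannot be omitted from Theorem 1.

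**Continuous Encoders.** Smoothness cannot be replaced by continuity. Kolmogorov's theorem [10] provides $2D+1$ fixed continuous functions on a compact cube in $\mathbb R^D$ such that every continuous function on the cube is a sum of continuous univariate functions of them. Used as features of $x$, they represent $r^*$ on that cube for every mixing, every source law and every $E$.

## 5. Conclusion

For generic smooth sources, an additive contrastive critic needs neither an invertible encoder nor the true latent dimensions. When the blocks are narrower than the latent vector, local separation is guaranteed exactly when there are at least $W+2$ auxiliary values, and it is stable under small excess loss for critics with bounded derivatives. For non-redundant encoders with $W\ge D$, the threshold is $D+2$ and separation is global.

These thresholds concern the contrastive criterion, and other estimators may need fewer values. Our proof does not give explicit values for the derivative order $k$ or the exponent in (5). Finding good bounds on them, and determining whether exact pairwise independence lowers the threshold, are natural next steps.
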